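\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathsf H}
\newcommand{\LL}{\mathsf L}
\newcommand{\Z}{\mathcal Z}
\newcommand{\II}{\mathcal I}
\newcommand{\Cmin}{\underline C}
\newcommand{\Cmax}{\overline C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Price of Perfection:\\Rating Capacity, Monopoly Revenue,\\and Optimal Information at High Stakes}
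\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A platform wants its ratings to inform buyers and to direct rewards to good sellers. We determine how much of both it can achieve when sellers of high or low quality can inflate a score on a finite scale, at a private cost that has finite mean and may depend on quality. The two objectives share one budget, the capacity of the scale. No equilibrium of any policy exceeds it, and everything strictly inside it is an equilibrium outcome of a policy with rewards and seller messages. Our main result dispenses with rewards. As the stakes grow, the best equilibrium value of information attainable with random labels and messages becomes equivalent to the value of an explicit rational-inattention problem, uniformly over buyers' decision problems. We also give a high-stakes characterization without messages. When all sellers share a cost distribution and costs satisfy a triangle inequality, capacity is a monopoly revenue from selling the top score. With linear demand and quadratic decision value, optimal information falls in inverse proportion to the stakes, with a constant that we identify. If costs also have finite variance, every deterministic rating without rewards loses information at least as fast as the inverse square of the stakes.
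\end{abstract}

\newpage
\section{Introduction}
Ratings tell buyers whom to trust, and they decide which sellers receive badges and exposure. Both uses give sellers a reason to buy reviews. \citet{nguyen2026} shows how far this can go: as a bonus for the top rating grows, nearly every seller obtains that rating and buyers learn almost nothing. That paper proposes tying exposure to credibility instead, and leaves open which policy is best.

The question matters because a platform has many instruments. It can reshape rewards, merge scores, display them with noise, or question sellers. If the conflict between rewarding and informing reflects a poor choice among these instruments, a better design should remove it. If the conflict comes from manipulation itself, there should be a limit that no design passes. We show that there is such a limit, and we show how to approach it.

Consider a scale with two scores. Suppose that the higher one brings an extra return $x$ from all sources combined. A seller who starts at the lower score either pays to move up or gives up $x$. The gap therefore works like a price, paid by the sellers whose manipulation cost exceeds it. The average advantage of good sellers over bad ones is proportional to this price times the share who pay it, so it cannot exceed a monopoly revenue. Information draws on the same advantage. Whenever buyers learn something, they shift demand toward good sellers.

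We develop this observation in Nguyen's model. Sellers have high or low quality, an honest score on a finite scale, and a private cost of moving upward. We require costs to have finite mean and allow them to depend on quality. The platform may commit to any rule that turns a score and a seller's message into a random public label and a reward. A seller's demand revenue is $\rho D(\mu)$, where $\mu$ is buyers' posterior and $\rho$ measures the stakes. We call the supremum of the advantage that the scale can give good sellers its \emph{capacity}, denoted $P^*$. Every equilibrium of every policy satisfies
\begin{equation}\label{eq:budgetintro}
 \underbrace{\E[\text{reward}\mid\HH]-\E[\text{reward}\mid\LL]}_{\text{rewarding good sellers}}
 \;+\;\underbrace{\rho\,\frac{\Cov(D(\mu),\mu)}{\pi(1-\pi)}}_{\text{informing buyers}}\;\leq\;P^*,
\end{equation}
where $\pi$ is the share of good sellers. With rewards and messages, every combination that satisfies the inequality strictly can be implemented, at any level of stakes (Theorem~\ref{thm:frontier}).

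Our main result is that the same inequality describes what can be done \emph{without rewards} once stakes are high (Theorem~\ref{thm:main}). The platform must then provide every incentive through buyers' beliefs, which in turn depend on sellers' choices. Nevertheless, with messages, any experiment within the budget can be run on an arbitrarily large fraction of sellers. The design problem reduces to maximizing decision value subject to one linear constraint. The relative error of this reduction vanishes uniformly over all decision problems. A version without messages adds one restriction, on the range of posteriors.

Two further results make the solution explicit. First, under a common cost distribution with survival function $S$ and a triangle inequality on costs,
\begin{equation}\label{eq:formulaintro}
 P^*=\Big(\max_{p\geq0}pS(p)\Big)\sum_a\big[h_\LL(a)-h_\HH(a)\big]^+\,C(a,\text{top}).
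\end{equation}
Here $h_\theta$ is the distribution of honest scores for quality $\theta$, and $C(a,\text{top})$ is the base cost of reaching the top from $a$ (Theorem~\ref{thm:monopoly}). Second, with linear demand and quadratic decision value, optimal information is asymptotic to $\pi(1-\pi)P^*/(2\rho)$, with or without messages (Corollary~\ref{cor:rate}). If costs have finite variance, every deterministic display without rewards yields only $O(\rho^{-2})$ (Proposition~\ref{prop:deterministic}). In Nguyen's numerical example, a single random warning label attains 98 percent of the best value available without rewards, at every $\rho\geq53$.

\subsection{Related literature and contribution}
The model and the separation of rewards from demand come from \citet{nguyen2026}. \citet{frankel2019} study how stakes erode information when agents differ in natural action and gaming ability. \citet{frankel2022} and \citet{ball2025} improve on equilibrium by committing to linear allocation or scoring rules. More recently, \citet{whitmeyer2026} optimizes deterministic labels for one-dimensional types, and \citet{lam2026} derives a nonlinear cap when some evidence is trusted and some agents manipulate for free. \citet{braverman2020} show that randomization can help in strategic classification. Our contribution is the high-stakes optimum over all random displays, for all decision problems, when gaming ability is private.

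The closest design result is that of \citet{perez2022}. They find optimal tests for an approval decision when the cost of falsification is a known function of the state. Good states falsify up to a demanding standard, and bad states receive enough approval to deter them. The schedule that approaches our capacity has their shape. With private costs, deterrence becomes partial and is set at a monopoly price. The upper bound uses the posted-price argument of \citet{myerson1981} and \citet{riley1983}. It also covers the random score requests considered by \citet{perez2024}.

\citet{corrao2026} characterize mediated communication with state-independent sender preferences by zero covariance between the sender's value and the posterior. Inequality~\eqref{eq:budgetintro} uses the same accounting, with costly scores relaxing zero to $P^*$. The converse in Theorem~\ref{thm:frontier} uses a familiar device, in which money offsets the effect of a message on beliefs \citep{austensmith2000}. \citet{doval2024} characterize the interim payoffs that information policies can generate, and \citet{saeedi2026} give a majorization condition for monotone ratings. Our main step delivers a prescribed, possibly nonmonotone payoff schedule \emph{together with} nearly all of a prescribed experiment. The resulting program has the form studied in rational inattention \citep{sims2003,caplin2022}, but its cost function and budget are derived from manipulation.

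\subsection{Scope and organization}
Quality and prices are fixed, and the platform can commit. Upper bounds hold in every equilibrium. Attainability refers to one equilibrium of the constructed policy, and we do not prove uniqueness. Without rewards, our characterization is asymptotic in the stakes. For general cost technologies we characterize capacity as a finite-dimensional supremum and bound it, without a closed form.

Section~\ref{sec:model} describes the environment. Section~\ref{sec:capacity} derives the budget and computes capacity. Section~\ref{sec:information} treats policies without rewards. Sections~\ref{sec:example} and~\ref{sec:policy} give numbers and policy implications. Appendices~\ref{app:foundations} and~\ref{app:proofs} contain the proofs, and Appendix~\ref{app:technology} computes capacity for a review technology that violates the triangle inequality.

\section{Model}\label{sec:model}
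\subsection{Honest scores and manipulation costs}
There is a unit mass of sellers. Each privately knows its quality $\theta\in\{\HH,\LL\}$, its honest score $a\in\Z=\{z_1<\dots<z_K\}$, where $K\geq2$, and its cost parameter $\kappa>0$. The share of high quality is $\pi\in(0,1)$. Given quality $\theta$, honest score $a$ has probability $h_\theta(a)>0$. We write $\mu^0(a)=\Pr(\HH\mid a)$.

\begin{assumption}[Honest information]\label{ass:honest}
The ratio $h_\HH(a)/h_\LL(a)$ increases strictly with $a$.
\end{assumption}

Put $w(a)=h_\LL(a)-h_\HH(a)$. A score is \emph{below average} if $w(a)>0$, equivalently $\mu^0(a)<\pi$, and \emph{above average} if $w(a)<0$. The below-average scores are $z_1,\dots,z_J$ for some $1\leq J<K$. The partial sums $\bar w_k=\sum_{i\leq k}w(z_i)$ are strictly positive for $k<K$.

A seller may produce any score $z\geq a$ by paying $\kappa C(a,z)$.

\begin{assumption}[Manipulation technology]\label{ass:cost}
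\begin{enumerate}[label=(\roman*)]
\item The base cost $C(a,z)$ is finite, zero at $z=a$, and strictly increasing in $z$.
\item Given $(\theta,a)$, the parameter $\kappa$ has finite mean and a continuous survival function $S_{\theta,a}$, with $0<S_{\theta,a}(p)<1$ for all $p>0$.
\end{enumerate}
\end{assumption}

Both assumptions hold throughout. Costs are \emph{neutral} if all the $S_{\theta,a}$ equal one function $S$, as in \citet{nguyen2026}. We impose neutrality only where stated. Write $C_a=C(a,z_K)$, $\Cmax=\max_aC_a$, and $\Cmin=\min_{a<z}C(a,z)$.

\subsection{Policies, demand, and equilibrium}
A \emph{policy} specifies a finite set of messages, a standard Borel set of labels, a label distribution $\sigma(\cdot\mid z,y)$ for each score $z$ and message $y$, and a bounded measurable reward $r(z,y,s)$. Buyers see only the label $s$ and form a belief $\mu(s)$ that quality is high. A seller chooses $z\geq a$ and $y$ to maximize
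\begin{equation}\label{eq:payoff}
 \int\big[r(z,y,s)+\rho D(\mu(s))\big]\,\sigma(\mathrm ds\mid z,y)-\kappa C(a,z).
\end{equation}
Demand $D:[0,1]\to\R$ is continuous and strictly increasing, and $\rho>0$. We call the integral the seller's \emph{gross return}.

\begin{definition}
An equilibrium consists of a measurable, possibly mixed strategy that maximizes \eqref{eq:payoff} for each $(\theta,a,\kappa)$, and a belief function that is a version of $\Pr(\HH\mid s)$ under that strategy.
\end{definition}

A policy is \emph{reward-free} if $r=0$. It is \emph{score-based} if there is only one message, and \emph{deterministic} if each $\sigma(\cdot\mid z,y)$ is a point mass. Nguyen's policies are score-based and display the score itself.

An \emph{experiment} is a distribution $\nu$ of posteriors on $[0,1]$ with mean $\pi$. Each equilibrium generates one. A decision problem is a continuous convex function $B:[0,1]\to\R$, and the value of information is
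\[
 I_B(\nu)=\int B\,\mathrm d\nu-B(\pi)\geq0.
\]
The \emph{reward premium} of an equilibrium is $T=\E[r\mid\HH]-\E[r\mid\LL]$.

\section{The capacity of a rating scale}\label{sec:capacity}
\subsection{One budget for rewards and information}
A \emph{return schedule} is a function $V:\Z\to\R$. The schedule of an equilibrium assigns to each score its largest gross return over messages. Given $V$, almost every seller has a unique best score $\zeta_V(a,\kappa)$. Define the premium of $V$ and the capacity of the scale by
\begin{equation}\label{eq:capacity}
 P(V)=\E[V(\zeta_V)\mid\HH]-\E[V(\zeta_V)\mid\LL],\qquad P^*=\sup_{V\in\R^K}P(V).
\end{equation}
Capacity depends on honest scores and manipulation costs, and does not depend on $\pi$, $\rho$, or $D$. Next, put
\begin{equation}\label{eq:phi}
 \varphi(u)=\frac{[D(u)-D(\pi)](u-\pi)}{\pi(1-\pi)},\qquad\Phi(\nu)=\int\varphi\,\mathrm d\nu.
\end{equation}
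The number $\Phi(\nu)$ is the extra demand that good sellers receive on average under $\nu$. It is strictly positive unless $\nu$ is uninformative.

\begin{lemma}[Accounting]\label{lem:accounting}
Capacity is positive and finite, and $P$ takes every value below $P^*$. An equilibrium with schedule $V$, experiment $\nu$, and reward premium $T$ satisfies $T+\rho\Phi(\nu)=P(V)$.
\end{lemma}

\begin{theorem}[The frontier]\label{thm:frontier}
Fix $\rho>0$. Every equilibrium of every policy satisfies
\begin{equation}\label{eq:budget}
 T+\rho\Phi(\nu)\leq P^*.
\end{equation}
Conversely, if an experiment $\nu$ and a number $T$ satisfy \eqref{eq:budget} strictly, some policy with two messages has an equilibrium with experiment $\nu$ and reward premium $T$.
\end{theorem}

Along the frontier, an additional unit of reward premium removes $1/\rho$ units of $\Phi$. More money does not move the frontier, since the theorem places no limit on spending.

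The converse asks sellers to report their quality and uses the reward to make them indifferent between reports. It can therefore reveal more than the honest score does. Section~\ref{sec:information} shows what remains when money, and then messages, are unavailable.

\subsection{Capacity as monopoly revenue}
Suppose that staying at $a$ returns $pC_a$ less than reaching the top, and that no other score is attractive. Sellers with $\kappa>p$ accept the loss. Losses borne by bad sellers raise the premium, and losses borne by good sellers lower it. The net revenue per unit of base cost is
\[
 n_a(p)=p\big[h_\LL(a)S_{\LL,a}(p)-h_\HH(a)S_{\HH,a}(p)\big],\qquad n_a(\infty)=0.
\]
Finite means make $n_a$ continuous on $[0,\infty]$. Let $R_a\geq0$ be its maximum and $p_a\in(0,\infty]$ its largest maximizer.

\begin{theorem}[The monopoly formula]\label{thm:monopoly}
\begin{enumerate}[label=(\roman*)]
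\item Capacity satisfies $P^*\leq\sum_{a<z_K}C_aR_a$. Equality holds if
\begin{equation}\label{eq:prices}
 p_a[C_a-C(a,z)]\leq p_zC_z\qquad\text{whenever }a<z<z_K\text{ and }p_z<\infty.
\end{equation}
\item If costs are neutral and $R=\max_{p\geq0}pS(p)$, then
\begin{equation}\label{eq:sandwich}
 \sup_{L>0}\;L\sum_{a\leq z_J}w(a)S(L/C_a)\;\leq\;P^*\;\leq\;R\sum_{a\leq z_J}w(a)C_a.
\end{equation}
The second inequality is an equality if
\begin{equation}\label{eq:triangle}
 C(a,z_K)\leq C(a,z)+C(z,z_K)\qquad\text{for all }a<z\leq z_J.
\end{equation}
\end{enumerate}
\end{theorem}

The upper bound lets the platform charge each origin its own monopoly price, as though it could observe honest scores. Condition~\eqref{eq:prices} says that no seller gains by moving partway up and accepting the price intended for another origin. Under neutrality it reduces to \eqref{eq:triangle}. That condition holds for additive costs, for costs concave in the distance moved, and for every technology when only one score is below average. Appendix~\ref{app:foundations} shows that the upper bound also applies to protocols with random score requests. When it is tight, such protocols cannot enlarge the budget.

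The formula also restricts the behavior induced by every nearly optimal policy.

\begin{corollary}[Good sellers inflate]\label{cor:inflate}
Suppose costs are neutral and satisfy \eqref{eq:triangle}, and let $P(V_n)\to P^*$. For every above-average score $b<z_K$, we have $V_n(z_K)-V_n(b)\to\infty$, and the share of sellers with honest score $b$ who choose $z_K$ tends to one.
\end{corollary}

If a nearly perfect score earned almost as much as the top, bad sellers could stop there and avoid part of the manipulation cost. If it earned moderately less, many good sellers would stay and bear the loss. To use its full capacity, the platform must make that score so unattractive that its residents leave.

\section{The decision value of the best rating system}\label{sec:information}
\subsection{Reaching the frontier without rewards}
Let $I_B^*(\rho)$ be the supremum of $I_B$ over equilibria of reward-free policies. Let $I_B^{\rm sc}(\rho)$ be the same supremum over policies that are also score-based. For an interval $\II$ containing $\pi$, define
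\begin{equation}\label{eq:inattention}
 W_B(k;\II)=\sup\{I_B(\nu):\nu\text{ is an experiment supported in }\II,\ \Phi(\nu)\leq k\},
\end{equation}
and write $W_B(k)=W_B(k;[0,1])$. This is the problem of a buyer who can acquire any information subject to an attention budget $k$. It involves no seller incentives.

For a schedule $V$, the \emph{credibility} of score $z$ is $\Pr(\HH\mid\zeta_V=z)$. Let $\II_V$ be the closed interval between the smallest and largest credibility. If $P(V)>0$, credibility is not constant, so $\pi$ lies in the interior of $\II_V$. We say that an equilibrium \emph{runs $\nu$ with probability $1-\varepsilon$} if its experiment is $(1-\varepsilon)\nu+\varepsilon\nu'$ for some experiment $\nu'$.

\begin{theorem}[Optimal information at high stakes]\label{thm:main}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item There is $\rho_\varepsilon$ such that, for every $\rho\geq\rho_\varepsilon$ and every experiment $\nu$ with $\rho\Phi(\nu)\leq P^*$, some equilibrium of a reward-free policy runs $\nu$ with probability $1-\varepsilon$. Hence, for all $\rho\geq\rho_\varepsilon$ and all continuous convex $B$,
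\begin{equation}\label{eq:main}
 (1-\varepsilon)\,W_B(P^*/\rho)\;\leq\;I_B^*(\rho)\;\leq\;W_B(P^*/\rho).
\end{equation}
\item Let $P(V)>0$. There is $\rho_{\varepsilon,V}$ such that, for every $\rho\geq\rho_{\varepsilon,V}$ and every experiment $\nu$ supported in $\II_V$ with $\rho\Phi(\nu)\leq P(V)$, some equilibrium of a reward-free score-based policy runs $\nu$ with probability $1-\varepsilon$. Its schedule is $V$ plus a constant. Conversely, any equilibrium of a reward-free score-based policy with schedule $V$ generates an experiment supported in $\II_V$ with $\rho\Phi=P(V)$.
\end{enumerate}
\end{theorem}

The construction uses two kinds of labels. Most sellers receive a label from $\nu$. These labels create incentives of their own, which generally differ from the desired ones. The remaining sellers receive the result of a slightly biased coin toss, with a bias that depends on their choice. At high stakes, a small difference in beliefs between the two sides of the coin is enough to correct the incentives.

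There is one obstacle. Buyers must rationally regard the side intended as a prize as good news. This happens exactly when the required correction favors good sellers on average, that is, when the first kind of label has left some of the premium unused. This is why a single inequality is sufficient.

Part (i) separates the design into two problems. The manipulation pattern is chosen to approach capacity, whatever buyers want to know. The experiment is chosen from \eqref{eq:inattention}, where the cost technology enters only through $P^*$. Part (ii) uses no messages, and almost every seller has a strict best response.

\subsection{The best rate of information loss}
When $B$ is differentiable at $\pi$, define
\[
 \Gamma_B(\II)=\sup_{u\in\II\setminus\{\pi\}}\frac{B(u)-B(\pi)-B'(\pi)(u-\pi)}{\varphi(u)}\in[0,\infty].
\]
The ratio is the decision value of posterior $u$ per unit of budget that it uses.

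\begin{corollary}[Sharp rates]\label{cor:rate}
As $\rho\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item If $B$ is differentiable at $\pi$, then
\[
 \rho I_B^*(\rho)\to P^*\,\Gamma_B([0,1]),\qquad
 \rho I_B^{\rm sc}(\rho)\to\sup_{V:\,P(V)>0}P(V)\,\Gamma_B(\II_V).
\]
For $D(u)=u$ and $B(u)=u^2/2$, both limits equal $\pi(1-\pi)P^*/2$.
\item If the slope of $B$ jumps by $\chi>0$ at $\pi$, and $D'(\pi)$ exists and is positive, then
\[
 I_B^*(\rho)\sim I_B^{\rm sc}(\rho)\sim\frac\chi2\sqrt{\frac{\pi(1-\pi)P^*}{\rho D'(\pi)}}.
\]
\end{enumerate}
\end{corollary}

If a posterior $u\neq\pi$ has the best ratio, the platform should induce it rarely and otherwise say almost nothing. A buyer who is indifferent at the prior, as in part (ii), is better served by frequent weak signals. Under neutrality and \eqref{eq:triangle}, the schedules constructed for Theorem~\ref{thm:monopoly} leave every score below the top with its honest credibility. Messages then add nothing to the limit in part (i) whenever the best ratio occurs in $[\mu^0(z_1),\mu^0(z_{K-1})]$.

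These rates require random labels.

\begin{proposition}[Deterministic displays]\label{prop:deterministic}
Suppose $\E\kappa^2<\infty$ and, for some $d>0$, $D(u)-D(u')\geq d(u-u')$ whenever $u>u'$. There is a constant $A$, independent of $\rho$ and of the policy, such that every equilibrium of every deterministic reward-free policy has $\Var(\mu)\leq A/\rho^2$.
\end{proposition}

The bound covers full disclosure, rounding, caps, and threshold badges. Under any of them, the labels that sellers commonly obtain must carry beliefs within order $1/\rho$ of one another, or sellers would move. With random labels, only the \emph{expected} demand at different scores must be that close.

\section{Numerical illustrations}\label{sec:example}
We use the example of \citet{nguyen2026}. The scores are $4.4,4.5,\dots,5.0$, with $\pi=1/2$, $S(p)=e^{-p}$, $D(u)=u$, $B(u)=u^2/2$, and
\[
 h_\HH=(.02,.03,.05,.15,.25,.30,.20),\qquad h_\LL=(.25,.22,.18,.14,.10,.07,.04).
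\]
For $z>a$ the cost is $C(a,z)=(z-0.05-a)/(5.05-z)$, so the costs of reaching the top are $11,9,7,5,3,1,0$. Condition~\eqref{eq:triangle} fails, but \eqref{eq:sandwich} with $L=9.4$ gives
\[
 1.867\leq P^*\leq5.15/e<1.895.
\]

\subsection{How much capacity does a top bonus use?}
Here $\Phi=8I_B$. A top bonus $\Delta$ has reward premium $4\Delta$ times the top's mass times the excess of its credibility over $1/2$. Table~\ref{tab:use} applies these formulas to the equilibria that Nguyen reports.

\begin{table}[ht]
\centering\small
\caption{Use of capacity at $\rho=1$}\label{tab:use}
\begin{tabular}{lrrr}
\toprule
Policy & $T$ & $\rho\Phi$ & Total\\
\midrule
No reward & 0.00 & 0.228 & 0.23\\
Top bonus $\Delta=2$ & 0.61 & 0.194 & 0.81\\
Top bonus $\Delta=16$ & 1.50 & 0.040 & 1.54\\
Top bonus $\Delta=40$ & 0.33 & 0.003 & 0.34\\
\bottomrule
\end{tabular}
\end{table}

A very large bonus fails at both objectives, because bad sellers collect it almost as often as good ones. The honest experiment has $\Phi\simeq0.364$. By Theorem~\ref{thm:frontier}, a policy with messages can combine it with $T=1.50$. This matches the reward premium of a bonus of $16$ and supplies about nine times the information value.

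\subsection{A random warning}
Now remove rewards and messages. Let $L=(9.4,9.4,9.4,20,20,20,0)$ and $V=-L$. Each seller either stays or moves to the top, and direct calculation gives $P(V)\simeq1.860$ and $\bar L=\E L(\zeta_V)\simeq1.293$. Put $c=P(V)/4$. The platform hides the score and attaches a warning with probability $\tau L(z)$, where
\[
 \tau=\frac{\bar L}{\rho c+\bar L^2}.
\]
These probabilities are at most one for $\rho\geq53$. The posterior is $1/2-c/\bar L\simeq0.14$ after a warning and $1/2+\tau c/(1-\tau\bar L)$ otherwise. The difference equals $1/(\rho\tau)$. The gross return is therefore a constant minus $L(z)$, which confirms the equilibrium. Its information value is $P(V)/(8\rho)\simeq0.2325/\rho$. No reward-free policy can exceed $P^*/(8\rho)<0.2369/\rho$.

\section{Implications for rating policy}\label{sec:policy}
\subsection{Exposure draws on the same budget}
\citet{nguyen2026} proposes dividing $N$ units of exposure in proportion to a continuous positive weight $A(\mu)$. An equilibrium under that rule remains an equilibrium when the resulting rewards are held fixed. Inequality~\eqref{eq:budget} therefore gives
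\[
 \Cov(A(\mu),\mu)\leq\frac{\pi(1-\pi)P^*\max A}{N}.
\]
If $A$ is strictly increasing, the posterior converges in probability to the prior as $N$ grows. Linking exposure to credibility prevents reversals, but a large exposure budget still eliminates information, under any display.

\subsection{The total value of a rating system}
Suppose $\rho$ counts buyers per seller, each sale earns a unit margin, and $D$ is the probability of purchase. Surplus per buyer is then $B(u)=\int_0^uD(t)\,\mathrm dt$. Monotonicity of $D$ gives $\Gamma_B([0,1])\leq\pi(1-\pi)$, so
\[
 \rho I_B\leq\pi(1-\pi)(P^*-T).
\]
Unless rewards favor bad sellers, the gain to all buyers together is bounded independently of market size. Manipulation spending is thus not negligible beside it, and the platform may prefer to leave some capacity unused. Let $\Psi(V)=\E[\kappa C(a,\zeta_V)]$.

\begin{proposition}[Net surplus]\label{prop:surplus}
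Let $B$ be differentiable at $\pi$ with $\Gamma_B([0,1])<\infty$, and let $\lambda\geq0$. As $\rho\to\infty$, the supremum of $\rho I_B-\lambda\E[\kappa C(a,z)]$ over equilibria of reward-free policies converges to
\[
 \sup_{V:\,P(V)\geq0}\big\{\Gamma_B([0,1])P(V)-\lambda\Psi(V)\big\}.
\]
\end{proposition}

The limit is a screening problem in which beliefs no longer appear.

\subsection{Implementation and limits}
The constructions require the platform to know the distribution of types, and buyers to understand the labeling rule and see one draw per seller. The schedules in Corollary~\ref{cor:inflate} rely on sellers being unable to lower their scores. Premiums are measured before manipulation costs, so they describe who receives demand and rewards, and do not measure the incentive to invest in quality.

\section{Conclusion}
When a finite rating scale can be inflated at a cost with finite mean, rewards to good sellers and information for buyers draw on one budget. A platform with rewards and messages can approach any point of the resulting frontier. At high stakes it can approach the information optimum without rewards, by using random labels to set incentives. Under neutral costs and a triangle inequality, the budget is a monopoly revenue. No display or reward rule enlarges it. That requires changing the honest scores or the cost of falsifying them.

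\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\section{Equilibrium foundations}\label{app:foundations}
Fix a schedule $V$. For each origin $a$, let
\[
 U_a(\kappa)=\max_{z\geq a}\{V(z)-\kappa C(a,z)\},\qquad M_a=\max_{z\geq a}V(z).
\]
The numbers $M_a$ are nonincreasing in $a$.

\begin{lemma}[Choices as posted prices]\label{lem:choices}
For each $a$, the best score is unique outside a finite set of $\kappa$ and equals $a$ for $\kappa>(M_a-V(a))/\Cmin$. There is a finitely supported measure $\gamma_a$ on $(0,\infty)$, of mass at most $C_a$, such that outside that finite set
\begin{equation}\label{eq:choice}
 C(a,\zeta_V(a,\kappa))=\gamma_a((\kappa,\infty)),\qquad
 V(\zeta_V(a,\kappa))=M_a-\int_{(0,\kappa)}p\,\gamma_a(\mathrm dp).
\end{equation}
The function $P$ is continuous, and
\begin{equation}\label{eq:decomposition}
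 P(V)=\sum_{a<z_K}\int n_a\,\mathrm d\gamma_a-\sum_{k<K}\bar w_k\,(M_{z_k}-M_{z_{k+1}})
 \;\leq\;\sum_{a<z_K}C_aR_a.
\end{equation}
\end{lemma}

In particular, every score is chosen by a positive mass of each quality.

\begin{proof}
The function $U_a$ is a maximum of finitely many affine functions with distinct slopes in $[-C_a,0]$. Ties therefore occur at finitely many $\kappa$. Any move gains at most $M_a-V(a)$ and costs at least $\kappa\Cmin$, which gives the claim for large $\kappa$.

Let $\gamma_a$ place at each kink of $U_a$ in $(0,\infty)$ a mass equal to the jump in slope. The slope is $-C(a,\zeta_V)$ and is eventually zero. This gives the first formula and the bound on total mass. Below the first kink, the chosen return is $U_a(0+)=M_a$. At a kink $p$, indifference implies that the return falls by $p$ times the fall in base cost. This gives the second formula.

It follows that $\E[V(\zeta_V)\mid\theta,a]=M_a-\int pS_{\theta,a}(p)\,\gamma_a(\mathrm dp)$. Weight by $h_\theta(a)$ and subtract across qualities. Summation by parts turns $-\sum_aw(a)M_a$ into the second term of \eqref{eq:decomposition}. That term is nonpositive, and $\int n_a\,\mathrm d\gamma_a\leq C_aR_a$.

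Finally, if $V_n\to V$, then $\zeta_{V_n}(a,\kappa)=\zeta_V(a,\kappa)$ for large $n$ whenever the latter is the unique best score. Bounded convergence gives continuity.
\end{proof}

\paragraph{Random score requests.}
The bound extends to protocols in which the platform communicates with the seller before the score is produced. Call a complete seller strategy in such a protocol a plan. Let $U_a(\kappa)$ be the supremum, over plans that use only scores at least $a$, of expected gross return minus $\kappa$ times expected base cost. This function is convex with slopes in $[-C_a,0]$. Its limit $M_a=U_a(0+)$ is nonincreasing in $a$ because the sets of plans are nested. Let $\gamma_a$ be its second derivative as a measure on $(0,\infty)$. Outside countably many $\kappa$, an optimal plan has gross return $U_a(\kappa)-\kappa U_a'(\kappa)=M_a-\int_{(0,\kappa)}p\,\gamma_a(\mathrm dp)$. The derivation of \eqref{eq:decomposition} then applies unchanged.

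\section{Proofs of the design results}\label{app:proofs}
\subsection*{Proof of Lemma~\ref{lem:accounting}}
Finiteness follows from \eqref{eq:decomposition}. For $V(z)=\eta z$, the share of sellers who move tends to zero as $\eta\downarrow0$. Hence $P(V)/\eta\to\sum_{k<K}\bar w_k(z_{k+1}-z_k)>0$, and $P^*>0$. For $V=n\ind_{\{z_1\}}$ with $n>0$, nobody moves and $P(V)=-nw(z_1)$, which is unbounded below. Continuity on $\R^K$ gives every value below $P^*$.

In equilibrium, a seller who produces $z$ sends a best message and obtains gross return $V(z)$. Its score is therefore $\zeta_V$ almost surely, and
\[
 P(V)=T+\rho\big(\E[D(\mu)\mid\HH]-\E[D(\mu)\mid\LL]\big).
\]
Any bounded random variable $X$ satisfies
\begin{equation}\label{eq:cov}
 \E[X\mid\HH]-\E[X\mid\LL]=\frac{\E[X(\ind_\HH-\pi)]}{\pi(1-\pi)}.
\end{equation}
Apply this to $X=D(\mu)-D(\pi)$ and condition on the label. The right side becomes $\Phi(\nu)$.

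\subsection*{Proof of Theorem~\ref{thm:frontier}}
Inequality~\eqref{eq:budget} follows from Lemma~\ref{lem:accounting}. For the converse, choose $V$ with $P(V)=T+\rho\Phi(\nu)$. Let the messages be $\HH$ and $\LL$, and define the probability measures
\[
 \nu_\HH(\mathrm du)=\frac u\pi\,\nu(\mathrm du),\qquad\nu_\LL(\mathrm du)=\frac{1-u}{1-\pi}\,\nu(\mathrm du).
\]
After $(z,y)$, draw a label $u$ from $\nu_y$ and pay $V(z)-\rho\int D\,\mathrm d\nu_y$. With beliefs $\mu(u)=u$, the gross return is $V(z)$ for either message. Choosing $\zeta_V$ and reporting quality truthfully is therefore optimal. Under this strategy the beliefs are Bayesian and the experiment is $\nu$. Lemma~\ref{lem:accounting} shows that the reward premium is $T$.

\subsection*{Proof of Theorem~\ref{thm:monopoly}}
\paragraph{Part (i).}
The upper bound is \eqref{eq:decomposition}. Assume \eqref{eq:prices}. Since $C_a>C(a,z)$, the condition implies that $p_a<\infty$ whenever $a<z<z_K$ and $p_z<\infty$. Set $V_n(z_K)=0$. For $a<z_K$, set $V_n(a)=-p_aC_a$ if $p_a<\infty$ and $V_n(a)=-n$ otherwise. Take $n$ larger than every finite $p_aC_a$.

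We check that almost no seller chooses a score $z$ with $a<z<z_K$. If $p_z=\infty$, then $V_n(z)\leq V_n(a)$, so staying is strictly better. If $p_z<\infty$, put $\beta=C(a,z)/C_a\in(0,1)$. By \eqref{eq:prices},
\[
 V_n(z)-\kappa C(a,z)\leq(1-\beta)(-p_aC_a)+\beta(-\kappa C_a).
\]
The right side averages the payoffs from staying and from reaching the top. One of these is strictly better unless $\kappa=p_a$. Each seller thus stays if $\kappa>-V_n(a)/C_a$ and reaches the top if the reverse inequality holds. Consequently,
\[
 P(V_n)=\sum_{a<z_K}C_a\,n_a\big(-V_n(a)/C_a\big)\longrightarrow\sum_{a<z_K}C_aR_a.
\]

\paragraph{Part (ii).}
Under neutrality, $n_a(p)=w(a)pS(p)$, so $R_a=w(a)^+R$. The prices $p_a$ have one common finite value for $a\leq z_J$ and are infinite otherwise. The upper bound and its equality condition follow from part (i). For the lower bound, use the schedule equal to $-L$ on $z_1,\dots,z_J$, to zero at $z_K$, and to $-n<-L$ elsewhere. It is nonincreasing below the top, so each seller stays or reaches the top. Its premium tends to $L\sum_{a\leq z_J}w(a)S(L/C_a)$ as $n\to\infty$.

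\subsection*{Proof of Corollary~\ref{cor:inflate}}
Normalize $V_n(z_K)=0$, and suppress $n$ in $M_a$ and $\gamma_a$. Let $\xi_a=\int pS(p)\,\gamma_a(\mathrm dp)$, the expected value of $M_a-V_n(\zeta_{V_n})$ at origin $a$. By \eqref{eq:decomposition} and Theorem~\ref{thm:monopoly},
\[
 P^*-P(V_n)=\sum_{k<K}\bar w_k(M_{z_k}-M_{z_{k+1}})+\sum_{a\leq z_J}w(a)(RC_a-\xi_a)+\sum_{a>z_J}|w(a)|\xi_a.
\]
Every term is nonnegative. Hence all the $M_a$ tend to zero, $\xi_{z_1}\to RC_{z_1}$, and $\xi_b\to0$.

Suppose $V_n(b)$ does not tend to $-\infty$, and pass to a subsequence on which it converges. With $g=M_b-V_n(b)$, sellers from $b$ stay when $\kappa>g/\Cmin$. Thus $\xi_b\geq gS(g/\Cmin)$. Since $S$ is positive and continuous, $V_n(b)\to0$.

A seller from $z_1$ can then choose a score above $b$ only if
\[
 \kappa\leq\delta_n:=\frac{M_{z_1}-V_n(b)}{\min_{z>b}[C(z_1,z)-C(z_1,b)]}\longrightarrow0.
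\]
By \eqref{eq:choice}, $\gamma_{z_1}((\delta_n,\infty))\leq C(z_1,b)$. It follows that $\xi_{z_1}\leq\delta_nC_{z_1}+RC(z_1,b)$, which contradicts $\xi_{z_1}\to RC_{z_1}$. Therefore $V_n(b)\to-\infty$. The same holds at every score between $b$ and the top, since those scores are also above average. For each fixed $\kappa$, a seller from $b$ eventually prefers the top. Bounded convergence completes the proof.

\subsection*{Proof of Theorem~\ref{thm:main}}
Both parts follow from one construction. Fix $V$ with $P(V)>0$ and let sellers choose $\zeta_V$. The platform's \emph{observation} $x$ is either the score alone or the score together with a truthful report of quality. In both cases $x$ ranges over a finite set, and each value has mass $m(x)>0$. Write $b(x)=\Pr(\HH\mid x)$, and write $V(x)$ for the value of $V$ at the score in $x$. Choose $x_-$ and $x_+$ with the smallest and largest posteriors, $u_-<\pi<u_+$. The interval $[u_-,u_+]$ is $\II_V$ without messages and $[0,1]$ with them.

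\begin{lemma}[Implementation through beliefs]\label{lem:implementation}
Let $\varepsilon\in(0,1)$ and $k>0$ satisfy $(1-\varepsilon)k<P(V)$. There is $\rho_0$ with the following property. For every $\rho\geq\rho_0$ and every experiment $\nu$ on $[u_-,u_+]$ with $\rho\Phi(\nu)\leq k$, a reward-free policy based on $x$ has an equilibrium that runs $\nu$ with probability $1-\varepsilon$ and has schedule $V$ plus a constant.
\end{lemma}

\begin{proof}
We first generate $\nu$ from the observation. We then bound the incentives that this creates, and finally correct them with a coin toss. All bounds are uniform in $\nu$.

\emph{Step 1: generating $\nu$.} Define
\[
 \lambda_+(u)=\frac{(u-\pi)^+}{u_+-\pi},\qquad\lambda_-(u)=\frac{(\pi-u)^+}{\pi-u_-},\qquad\alpha_\pm=\int\lambda_\pm\,\mathrm d\nu.
\]
For each small $\delta>0$,
\[
 \int|u-\pi|\,\mathrm d\nu\leq\delta+\frac{k}{\rho\min_{|u-\pi|\geq\delta}\varphi(u)},
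\]
and the minimum is positive. Thus $\alpha_\pm\leq m(x_\pm)/2$ for all large $\rho$, uniformly in $\nu$. Let $\delta_\pm$ be the point masses at $x_\pm$, and define probability vectors
\[
 m'=\frac{m-\alpha_+\delta_+-\alpha_-\delta_-}{1-\alpha_+-\alpha_-},\qquad
 m_u=[1-\lambda_+(u)-\lambda_-(u)]\,m'+\lambda_+(u)\delta_++\lambda_-(u)\delta_-.
\]
Since $\nu$ has mean $\pi$, we have $\alpha_+(u_+-\pi)=\alpha_-(\pi-u_-)$. Hence $\sum_xm'(x)b(x)=\pi$, and
\begin{equation}\label{eq:split}
 \sum_xm_u(x)b(x)=u,\qquad\int m_u\,\nu(\mathrm du)=m.
\end{equation}
Put $\psi_x(u)=m_u(x)/m(x)$. By \eqref{eq:split}, $\psi_x(u)\nu(\mathrm du)$ is a probability measure. If the label is drawn from it after observation $x$, then the label has distribution $\nu$ and the posterior at label $u$ is $u$. Each $\psi_x$ is Lipschitz with constant
\[
 \Lambda=\frac1{\min_xm(x)\,\min\{u_+-\pi,\pi-u_-\}}.
\]

\emph{Step 2: the incentives created by $\nu$.} Relative to the population average, these labels give observation $x$ the return
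\[
 Y(x)=\rho\int D(u)[\psi_x(u)-1]\,\nu(\mathrm du)=\rho\Cov_\nu(D,\psi_x).
\]
Let $u$ and $u'$ be independent draws from $\nu$. Because $D$ is increasing,
\begin{align*}
 |Y(x)|&=\frac\rho2\Big|\E\big[(D(u)-D(u'))(\psi_x(u)-\psi_x(u'))\big]\Big|\\
 &\leq\frac{\rho\Lambda}2\,\E\big[(D(u)-D(u'))(u-u')\big]=\Lambda\pi(1-\pi)\rho\Phi(\nu)\leq\Lambda k.
\end{align*}
Equation~\eqref{eq:split} also gives
\[
 \sum_xm(x)Y(x)=0,\qquad\sum_xm(x)b(x)Y(x)=\pi(1-\pi)\rho\Phi(\nu).
\]
The required correction is
\[
 Q(x)=V(x)-\sum_{x'}m(x')V(x')-(1-\varepsilon)Y(x).
\]
It has mean zero and satisfies $|Q|\leq\bar Q:=\max V-\min V+\Lambda k$. By \eqref{eq:cov},
\[
 c:=\sum_xm(x)b(x)Q(x)=\pi(1-\pi)\big[P(V)-(1-\varepsilon)\rho\Phi(\nu)\big]\geq c_0,
\]
where $c_0=\pi(1-\pi)[P(V)-(1-\varepsilon)k]>0$.

\emph{Step 3: the coin.} For $t\in[0,1/\bar Q]$, introduce two new labels $\oplus$ and $\ominus$, with probabilities $[1+tQ(x)]/2$ and $[1-tQ(x)]/2$. Each has population probability $1/2$. Their posteriors are $\pi+tc$ and $\pi-tc$, which therefore lie in $[0,1]$. Define
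\[
 F(t)=\frac{\varepsilon\rho t}2\big[D(\pi+tc)-D(\pi-tc)\big].
\]
This function is continuous, $F(0)=0$, and
\[
 F(1/\bar Q)\geq\frac{\varepsilon\rho}{2\bar Q}\big[D(\pi+c_0/\bar Q)-D(\pi-c_0/\bar Q)\big].
\]
The last expression is independent of $\nu$ and exceeds one for large $\rho$. Choose $t$ with $F(t)=1$.

The policy draws the label as in Step 1 with probability $1-\varepsilon$ and tosses the coin otherwise. This choice is independent of $x$ and the two sets of labels are disjoint, so the posteriors computed above remain correct. Up to constants independent of $x$, the gross return from $x$ is $(1-\varepsilon)Y(x)+F(t)Q(x)$, and hence $V(x)$. Every choice available to a seller is one of the observations $x$. Choosing $\zeta_V$, with a truthful report if there is one, is therefore optimal. The equilibrium experiment is $(1-\varepsilon)\nu+\varepsilon\nu'$, where $\nu'$ gives equal weight to $\pi\pm tc$.
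\end{proof}

For part (i), choose $V$ with $P(V)>(1-\varepsilon)P^*$ and apply the lemma with messages and $k=P^*$. Since $I_B$ is affine in the experiment and nonnegative, the resulting value is at least $(1-\varepsilon)I_B(\nu)$. Taking the supremum over $\nu$ gives the first inequality in \eqref{eq:main}. The second is Theorem~\ref{thm:frontier} with $T=0$.

For part (ii), apply the lemma without messages and with $k=P(V)$. Conversely, under a score-based policy the label is independent of quality given the score. Each posterior is thus an average of credibilities and lies in $\II_V$. Lemma~\ref{lem:accounting} gives $\rho\Phi=P(V)$.

\subsection*{Proof of Corollary~\ref{cor:rate}}
By Theorem~\ref{thm:main}, the task is to expand $W_B(k;\II)$ as $k\downarrow0$, for intervals with $\pi$ in their interior.

\paragraph{Part (i).}
Let $\widehat B(u)=B(u)-B(\pi)-B'(\pi)(u-\pi)\geq0$. Every informative experiment supported in $\II$ satisfies
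\begin{equation}\label{eq:ratio}
 I_B(\nu)=\int\widehat B\,\mathrm d\nu\leq\Gamma_B(\II)\Phi(\nu).
\end{equation}
For the reverse bound, fix $u\in\II\setminus\{\pi\}$. Place mass $\eta$ on $u$ and the rest on $u_\eta=\pi-\eta(u-\pi)/(1-\eta)$, which is in $\II$ for small $\eta$. Continuity of $D$ gives $\varphi(u_\eta)=o(\eta)$. This experiment has $\Phi=\eta\varphi(u)+o(\eta)$ and $I_B\geq\eta\widehat B(u)$. Hence $W_B(k;\II)/k\to\Gamma_B(\II)$.

The first limit now follows from \eqref{eq:main}. Theorem~\ref{thm:main}(ii) gives $\liminf\rho I_B^{\rm sc}\geq P(V)\Gamma_B(\II_V)$ for each $V$ with $P(V)>0$. Its converse and \eqref{eq:ratio} give the matching upper bound at every $\rho$. In the linear-quadratic case, $\widehat B/\varphi$ is identically $\pi(1-\pi)/2$.

\paragraph{Part (ii).}
After subtracting an affine function, $B(u)=(\chi/2)|u-\pi|+e(u)$, where $e\geq0$ and $e(u)=o(|u-\pi|)$. Also $\varphi(u)\sim c(u-\pi)^2$ near $\pi$, with $c=D'(\pi)/[\pi(1-\pi)]$. Experiments with equal weights on $\pi\pm\delta$ give
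\[
 \liminf_{k\downarrow0}W_B(k;\II)/\sqrt k\geq\chi/(2\sqrt c).
\]
For $\eta\in(0,c)$, choose a neighborhood of $\pi$ on which $e(u)\leq\eta|u-\pi|$ and $\varphi(u)\geq(c-\eta)(u-\pi)^2$. Outside it, $B\leq A_\eta\varphi$ for some constant $A_\eta$. The Cauchy--Schwarz inequality gives
\[
 W_B(k;\II)\leq(\chi/2+\eta)\sqrt{k/(c-\eta)}+A_\eta k.
\]
Thus $W_B(k;\II)\sim(\chi/2)\sqrt{k/c}$. Apply \eqref{eq:main} for the upper bound on both values, and Theorem~\ref{thm:main}(ii) with $P(V)$ close to $P^*$ for the lower bound.

\subsection*{Proof of Proposition~\ref{prop:deterministic}}
Under a deterministic reward-free policy, a seller's realized return $\rho D(\mu)$ equals $V(\zeta_V)$. Optimality gives $M_a-\kappa\Cmax\leq V(\zeta_V)\leq M_a$. Since $P(V)=\rho\Phi\geq0$, equation~\eqref{eq:decomposition} gives
\[
 M_{z_1}-M_{z_K}\leq A_0:=\frac{\sum_{a<z_K}C_aR_a}{\min_{k<K}\bar w_k}.
\]
Hence $|\rho D(\mu)-M_{z_1}|\leq\kappa\Cmax+A_0$ almost surely. Writing variances in terms of two independent draws shows that $d^2\Var(\mu)\leq\Var(D(\mu))$. The claim follows with $A=\E[(\kappa\Cmax+A_0)^2]/d^2$.

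\subsection*{Proof of Proposition~\ref{prop:surplus}}
Write $\Gamma=\Gamma_B([0,1])$. A reward-free equilibrium with schedule $V$ has $P(V)\geq0$, manipulation spending $\Psi(V)$, and $\rho I_B\leq\Gamma P(V)$ by \eqref{eq:ratio}. This is the upper bound. If $P(V)>0$, apply Lemma~\ref{lem:implementation} with messages and $k=P(V)$. Spending is $\Psi(V)$, and the supremum of $\rho I_B$ over the resulting equilibria is at least $(1-\varepsilon)\rho W_B(P(V)/\rho)$, which tends to $(1-\varepsilon)\Gamma P(V)$. Let $\varepsilon\downarrow0$. Schedules with $P(V)=0$ contribute at most zero, and a policy with one label attains zero.

\section{Capacity under a review technology}\label{app:technology}
Suppose a seller has review mass $n_0$ and exact average $a$, and buys reviews with score $\bar s>z_K$ at a constant unit cost. Reaching average $z$ requires a mass
\[
 \frac{n_0(z-a)}{\bar s-z}=n_0(\bar s-a)\Big[\frac1{\bar s-z}-\frac1{\bar s-a}\Big].
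\]
This is the single-score technology of \citet{nguyen2026} when honest averages lie at the lower edges of their bins. It violates \eqref{eq:triangle} if $J\geq2$. It belongs to the class
\begin{equation}\label{eq:review}
 C(z_i,z_j)=x_i(q_j-q_i),\qquad x_1\geq\dots\geq x_K>0,\quad q_1<\dots<q_K.
\end{equation}
Put $d_j=q_K-q_j$ for $j\leq J$ and $d_{J+1}=0$. For $j\leq J$, let $g_j(t)=w(z_j)\,tS(t/x_j)$ and $N_j=g_1+\dots+g_j$.

\begin{proposition}[One price for each step]\label{prop:review}
Suppose costs are neutral and satisfy \eqref{eq:review}. Let $p^*$ maximize $pS(p)$, and suppose that $pS(p)$ is nonincreasing on $[p^*,\infty)$ and concave on $[0,p^*x_1/x_J]$. Then
\[
 P^*=\sum_{j=1}^J(d_j-d_{j+1})\max_{t\geq0}N_j(t).
\]
\end{proposition}

For exponential costs, the conditions on $S$ hold when $x_1\leq2x_J$. The formula is a demand-profile tariff in the sense of \citet{wilson1993}. The multipliers in the proof adapt the duality approach to screening with private deadlines in \citet{fiat2016}; see also \citet{devanur2020} on private demands.

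\begin{proof}
We first order the prices, then construct a schedule, and then bound every other schedule.

Set $\tau_1=p^*x_1$, which maximizes $N_1$. Suppose $\tau_{j-1}\geq p^*x_{j-1}$ maximizes $N_{j-1}$. The function $g_j$ is nonincreasing above $p^*x_j$, so $N_j(t)\leq N_j(\tau_{j-1})$ for $t\geq\tau_{j-1}$. Also $N_j$ is nondecreasing below $p^*x_j$. It therefore has a maximizer $\tau_j\in[p^*x_j,\tau_{j-1}]$. Write $N_j^*=N_j(\tau_j)$. Each $N_j$ is concave on $[0,\tau_1]$ and has right derivative $\bar w_j$ at zero.

\emph{Lower bound.} Let $V(z_j)=-\sum_{i=j}^J\tau_i(d_i-d_{i+1})$ for $j\leq J$, let $V(z_K)=0$, and let $V=-n$ elsewhere. For large $n$, below-average sellers use only the chain $z_1,\dots,z_J,z_K$. A seller from $z_j$ gains $(\tau_i-\kappa x_j)(d_i-d_{i+1})$ from step $i\geq j$ of this chain. The prices are nonincreasing, so it takes exactly the steps with $\tau_i>\kappa x_j$, apart from ties. Its origin contributes $\sum_{i=j}^J(d_i-d_{i+1})g_j(\tau_i)$ to $P(V)$. The contributions of the other origins vanish as $n\to\infty$. Summing over $j$ gives the stated value.

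\emph{Upper bound.} Fix any $V$. For $j\leq J$, define
\[
 v_j(t)=\max_{i\geq j}\{V(z_i)+t(q_K-q_i)\}=U_{z_j}(t/x_j)+td_j.
\]
This function is convex and nondecreasing on $[0,\infty)$, with eventual slope $d_j$. Hence $v_j(t)=M_{z_j}+\int(t-p)^+\,\tilde\gamma_j(\mathrm dp)$ for a measure $\tilde\gamma_j$ on $[0,\infty)$ of mass $d_j$. Away from zero, $\tilde\gamma_j$ is the image of $\gamma_{z_j}/x_j$ under $p\mapsto x_jp$. Dropping nonpositive terms in \eqref{eq:decomposition} gives
\begin{equation}\label{eq:reviewbound}
 P(V)\leq\sum_{j\leq J}\int g_j\,\mathrm d\tilde\gamma_j-\sum_{j<J}\bar w_j(M_{z_j}-M_{z_{j+1}}).
\end{equation}
Let $\beta_j(p)=N_j^*-N_j(\min\{p,\tau_j\})$. This function is convex, nonincreasing, and eventually zero, with initial slope $-\bar w_j$. Thus $\beta_j(p)=\int(t-p)^+\,\omega_j(\mathrm dt)$ for a positive measure $\omega_j$ of mass $\bar w_j$. For $j<J$, integrating $v_j\geq v_{j+1}$ against $\omega_j$ yields
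\[
 0\leq\bar w_j(M_{z_j}-M_{z_{j+1}})+\int\beta_j\,\mathrm d\tilde\gamma_j-\int\beta_j\,\mathrm d\tilde\gamma_{j+1}.
\]
Add these inequalities and $0\leq\int\beta_J\,\mathrm d\tilde\gamma_J$ to \eqref{eq:reviewbound}. With $\beta_0=0$ and $N_0^*=0$,
\[
 P(V)\leq\sum_{j\leq J}\int(g_j+\beta_j-\beta_{j-1})\,\mathrm d\tilde\gamma_j.
\]
The $j$th integrand is at most $N_j^*-N_{j-1}^*$. This is immediate for $j=1$. For $j>1$, the integrand equals that value on $[0,\tau_j]$ and equals $N_j(p)-N_{j-1}^*$ on $[\tau_j,\tau_{j-1}]$. For larger $p$ it equals $g_j(p)\leq g_j(\tau_{j-1})=N_j(\tau_{j-1})-N_{j-1}^*$. Therefore $P(V)\leq\sum_{j\leq J}d_j(N_j^*-N_{j-1}^*)$, which is the stated value.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Austen-Smith and Banks(2000)]{austensmith2000} Austen-Smith, D., and J. Banks (2000). Cheap talk and burned money. \emph{Journal of Economic Theory} 91, 1--16.
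\bibitem[Ball(2025)]{ball2025} Ball, I. (2025). Scoring strategic agents. \emph{American Economic Journal: Microeconomics} 17, 97--129.
\bibitem[Braverman and Garg(2020)]{braverman2020} Braverman, M., and S. Garg (2020). The role of randomness and noise in strategic classification. \emph{Symposium on Foundations of Responsible Computing}.
\bibitem[Caplin et~al.(2022)]{caplin2022} Caplin, A., M. Dean, and J. Leahy (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. \emph{Journal of Political Economy} 130, 1676--1715.
\bibitem[Corrao and Dai(2026)]{corrao2026} Corrao, R., and Y. Dai (2026). The bounds of mediated communication. arXiv:2303.06244.
\bibitem[Devanur et~al.(2020)]{devanur2020} Devanur, N., N. Haghpanah, and A. Psomas (2020). Optimal multi-unit mechanisms with private demands. \emph{Games and Economic Behavior} 121, 482--505.
\bibitem[Doval and Smolin(2024)]{doval2024} Doval, L., and A. Smolin (2024). Persuasion and welfare. \emph{Journal of Political Economy} 132, 2451--2487.
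\bibitem[Fiat et~al.(2016)]{fiat2016} Fiat, A., K. Goldner, A. Karlin, and E. Koutsoupias (2016). The FedEx problem. \emph{ACM Conference on Economics and Computation}.
\bibitem[Frankel and Kartik(2019)]{frankel2019} Frankel, A., and N. Kartik (2019). Muddled information. \emph{Journal of Political Economy} 127, 1739--1776.
\bibitem[Frankel and Kartik(2022)]{frankel2022} Frankel, A., and N. Kartik (2022). Improving information from manipulable data. \emph{Journal of the European Economic Association} 20, 79--115.
\bibitem[Lam(2026)]{lam2026} Lam, W.-L. (2026). Capping untrusted evidence: Optimal scoring when some agents manipulate freely. arXiv:2612.49302.
\bibitem[Myerson(1981)]{myerson1981} Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
\bibitem[Nguyen(2026)]{nguyen2026} Nguyen, V.-Q. (2026). Suspicious perfection: Rating rewards, credibility inversion, and information loss. arXiv:2608.24062.
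\bibitem[Perez-Richet and Skreta(2022)]{perez2022} Perez-Richet, E., and V. Skreta (2022). Test design under falsification. \emph{Econometrica} 90, 1109--1142.
\bibitem[Perez-Richet and Skreta(2024)]{perez2024} Perez-Richet, E., and V. Skreta (2024). Score-based mechanisms. arXiv:2403.08031.
\bibitem[Riley and Zeckhauser(1983)]{riley1983} Riley, J., and R. Zeckhauser (1983). Optimal selling strategies: When to haggle, when to hold firm. \emph{Quarterly Journal of Economics} 98, 267--289.
\bibitem[Saeedi and Shourideh(2026)]{saeedi2026} Saeedi, M., and A. Shourideh (2026). Optimal rating design under moral hazard. arXiv:2008.09529.
\bibitem[Sims(2003)]{sims2003} Sims, C. (2003). Implications of rational inattention. \emph{Journal of Monetary Economics} 50, 665--690.
\bibitem[Whitmeyer(2026)]{whitmeyer2026} Whitmeyer, M. (2026). Labels. arXiv:2606.26064.
\bibitem[Wilson(1993)]{wilson1993} Wilson, R. (1993). \emph{Nonlinear Pricing}. Oxford University Press.
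\end{thebibliography}

\end{document}
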